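# STEP OFFERS IN EXACT EQUILIBRIUM IN AN ELECTRICITY MARKET WITH HEDGING CONTRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Xu showed how a generator should respond to predictable steps in its rivals' offers, which make its market distribution function discontinuous. This paper asks when such steps survive if every generator optimizes. We study pure equilibria of a uniform price market with smooth convex costs, hedging contracts, smooth strictly decreasing demand, and an additive shock with a smooth positive density on a bounded interval. A step inside the range of equilibrium prices must lie between the smallest and the largest of the generators' marginal costs at their contract quantities. For a converse, take a smooth, strictly ex post optimal equilibrium with positive slopes in which some generators are net sellers throughout and the others are net buyers throughout. Near it we construct an infinite-dimensional family of exact equilibria, valid for every sharing rule. Some of these have steps whenever the steepest offer on one of the two sides is unique at some price. With two generators, both offers can be pure jump functions on any compact interval inside the price range. Finally, in a duopoly with affine demand, different but nearly constant marginal costs, sufficiently opposed contract positions, and a wide range of shocks, every pure equilibrium has a step.

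**Key words.** electricity markets, discontinuous market distribution function, supply function equilibrium, hedging contracts, sharing rules

**AMS subject classifications.** 91B26, 91A10, 49K30

## 1. Introduction.

A generator in a wholesale electricity market submits a supply function, and often places a substantial quantity at a single price. If its rivals can predict such a *step*, their probability of being fully dispatched jumps at that price. In the terminology of Anderson and Philpott [4], their market distribution functions are discontinuous.

Anderson and Xu [6] analyze the best response in this situation. A generator whose marginal cost is below the step wants to undercut it. A generator with a large hedging contract may be offering below marginal cost, and then it wants to overcut. An optimal offer exists if the generator can choose how dispatch is shared at a tie, but in general not otherwise. They suggest nonstrategic generators as the source of the steps, and they observe that undercutting is an obstacle to exact equilibrium.

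This raises a question. Must a generator that offers a predictable step be making a mistake? In other words, when can a discontinuous market distribution function arise among generators who all optimize, with no restriction on the form of their offers?

Earlier work suggests that this should be exceptional. Following Klemperer and Meyer [15], most of the literature deals with equilibria that are optimal for every realization of demand. Anderson and Hu [2] study the regularity of these, and steps appear only at special prices, such as the one at which a rival starts to supply. Green [11] and Anderson and Hu [3] include contracts, and the latter find that contracts make nonexistence more likely. Du and Zhu [9] study nonlinear ex post equilibria in double auctions. Where steps are imposed by the market rules, von der Fehr and Harbord [10] show that undercutting can destroy pure equilibria. Pure equilibria in steps have been recovered by using a discrete price grid (Holmberg, Newbery, and Ralph [13]), private costs (Anderson and Holmberg [1]), or demand that is known in advance (de Frutos and Fabra [12]).

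The nearest relative of our result is in bargaining theory. Leininger, Linhart, and Radner [16] show that the sealed bid mechanism of Chatterjee and Samuelson [8] has many step function equilibria as well as smooth ones. There two players trade one object, and the steps pool privately informed types. Here there is no private information, the good is divisible, and the number of players is arbitrary.

We find that the answer depends on whether an undercutter faces an overcutter. Suppose that there is a short interval of prices, a *gap*, in which nobody offers anything. A net buyer prefers low prices and puts a step at the bottom of the gap. A net seller puts a step at the top. The seller could undercut the buyer, and the buyer could overcut the seller, but only by moving across the gap and so moving the price in the wrong direction. When the steps have the right sizes neither move pays. This arrangement is not available to two net sellers, since the owner of the lower step would move it up.

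The paper is organized as follows. We first put the best response theory of [6] in a form that covers arbitrary offers (section 2). We then locate the prices at which an equilibrium can have a step (section 3). Next we construct equilibria with prescribed gaps, and with steps, near a regular equilibrium that has both net sellers and net buyers (section 4). We show that in a class of duopolies no pure equilibrium is free of steps (section 5), and we give two examples (section 6).

## 2. Problem formulation and fundamentals.

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of generators. Generator $i$ has capacity $k_i$, a convex $C^2$ cost function $C_i$, and a contract quantity $Q_i\in[0,k_i]$. Up to a constant, its profit from dispatch $q$ at price $p$ is
$$R_i(q,p)=p(q-Q_i)-C_i(q).$$
We write
$$x_i=q-Q_i,\qquad \mu_i=p-C_i'(q),\qquad m_i=C_i'(Q_i)$$
for its net position, its margin, and its marginal cost at the contract quantity.

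Demand is $D(p)+t$. Here $D$ is a $C^2$ map of $\mathbb R$ onto $\mathbb R$ with $b=-D'>0$. The shock $t$ has a density $f$ which is positive and $C^2$ on $T=[t_-,t_+]$ and zero elsewhere.

An *offer* is a nondecreasing right-continuous function $S_i:\mathbb R\to[0,k_i]$, and a *step* is a discontinuity of $S_i$. The clearing price $p(t)$ is the unique solution of
$$\sum_i S_i(p-)\le D(p)+t\le\sum_i S_i(p).$$
We call $[p(t_-),p(t_+)]$ the *price range*. A *sharing rule* selects, measurably in $t$, dispatch quantities $q_i\in[S_i(p-),S_i(p)]$ with sum $D(p)+t$. It has a choice only at a *tie*, where two offers have steps at the same price. By an *equilibrium* we always mean a pure Nash equilibrium in expected profits, with all offers allowed as deviations.

Let $Y_i=\sum_{j\ne i}S_j-D$. Where $Y_i$ is continuous, the market distribution function of generator $i$ is
$$\psi_i(q,p)=\Pr(t<q+Y_i(p)).$$
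Thus a step inside the price range makes the market distribution function of every other generator discontinuous.

The substitution $(q_i,p,t)\mapsto(k_i-q_i,-p,-t)$ turns the model into another of the same kind and reverses the signs of $x_i$ and $\mu_i$. We refer to this as *reflection*.

**2.1. Dispatch paths.** Fix a generator and the offers of its rivals, and drop the subscript $i$. The inverse $P$ of $Y$ is nondecreasing and locally Lipschitz. If the generator is dispatched $q$ when the shock is $t$, the price is $P(t-q)$.

A *path* is a function $r:T\to[0,k]$ such that both $r(t)$ and $z(t)=t-r(t)$ are nondecreasing. The set $\Lambda$ of paths is compact in the uniform norm, and
$$V(r)=\int_T R\big(r(t),P(t-r(t))\big)f(t)\,dt$$
is continuous on it. A dot will denote differentiation with respect to the shock. Since $Y+D$ is nondecreasing, every path satisfies
$$\dot z\ge b\,\dot p. \tag{2.1}$$

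Given an offer $S$, let $\hat S(p)$ maximize $R(\cdot,p)$ on $[S(p-),S(p)]$. The *ideal path* of $S$ assigns to $t$ the point nearest to $\hat S(p)$ in the interval $J(t)=[t-Y(p),\,t-Y(p-)]$, where $p=p(t)$. This is a path. By concavity of $R$ in $q$, it is the feasible dispatch that the generator likes best. It is the dispatch under the rule $\mathcal L^*$ of [6], and the next lemma is a version of [6, Theorem 4.1].

**LEMMA 2.1.** *Under any sharing rule, the supremum of the generator's expected profit over all offers is $\max_\Lambda V$. If an offer attains this value, then its ideal path $r$ maximizes $V$, and its actual profit is $R(r(t),p(t))$ for almost every $t$.*

*Proof.* For each $t$, an offer earns no more than its ideal path does. So it is enough to show that the supremum is at least $V(r_0)$ for every path $r_0$. The points $(r_0(t),P(t-r_0(t)))$ lie on the completed graph of some offer $S$. The ideal path $r$ of this offer has $V(r)\ge V(r_0)$.

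Interpolate $\hat S$ linearly on increasing finite sets whose union is dense and contains every step. This gives continuous offers $S^l$ converging to $\hat S$ at every price. Fix $t$, and let $(q^l,p^l)$ be the outcome for $S^l$, which does not depend on the sharing rule. Then $p^l\to p=p(t)$, so every limit point of $q^l$ is in $J(t)$.

If $p^l>p$, then $S^l(p)\le q^l\le\min J(t)$. If $p^l<p$, then $\max J(t)\le q^l\le S^l(p)$. If $p^l=p$, then $q^l=S^l(p)\in J(t)$. In each case $q^l$ lies between $S^l(p)$ and the nearest point of $J(t)$. Hence $q^l\to r(t)$, and dominated convergence completes the proof. ∎

**2.2. First order conditions.** Define
$$Z(q,z)=f(q+z)\big[\mu(q,P(z))-x(q)P'(z)\big].$$
Integrating the $q$-derivative of $R(q,P(t-q))$ shows that, for any two paths,
$$V(\tilde r)-V(r)=\iint_{\Omega^+}Z(q,t-q)\,dt\,dq-\iint_{\Omega^-}Z(q,t-q)\,dt\,dq, \tag{2.2}$$
where $\Omega^+=\{(q,t):r(t)<q<\tilde r(t)\}$ and $\Omega^-=\{(q,t):\tilde r(t)<q<r(t)\}$. This is the Green's theorem argument of [4], in coordinates in which steps need no separate treatment. The function $w$ below corresponds to the one in [5] and [6, Theorem 3.1], but we do not assume piecewise smoothness.

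**LEMMA 2.2.** *If $r$ maximizes $V$, there is a Lipschitz function $w\ge0$ on $T$ with*
$$\dot w=f\,(\mu\dot z-x\dot p) \tag{2.3}$$
*almost everywhere, such that $r$ is locally constant wherever $w>0$. Moreover, $w(t_-)>0$ implies $r(t_-)=0$, and $w(t_+)>0$ implies $r(t_+)=k$.*

*Proof.* Write $z_\pm=z(t_\pm)$. The points $(z(t),r(t))$ lie on the completed graph of a nondecreasing function $g$ which is $0$ below $z_-$ and $k$ above $z_+$. Let $\nu$ be the probability measure $dg/k$, and let
$$H(z)=\int_{z_-}^z Z(g(u),u)\,du.$$
For $z^*\in[z_-,z_+]$ and $0<\epsilon<1$, the completed graph of $(1-\epsilon)g+\epsilon k\mathbf 1_{[z^*,\infty)}$ defines another path. By (2.2) and dominated convergence, the right derivative of its value at $\epsilon=0$ is
$$\int_{z_-}^{z_+}Z(g(u),u)\big(k\mathbf 1_{[z^*,\infty)}(u)-g(u)\big)du=k\Big(\int H\,d\nu-H(z^*)\Big).$$
This is nonpositive for every $z^*$, so $\nu$ is concentrated on the minimizers of $H$. Take $w(t)=H(z(t))-\min H$. ∎

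## 3. Necessary conditions for a step.

Consider an equilibrium under an arbitrary sharing rule. Let $r_i$ be the ideal path of generator $i$, and let $w_i$ be given by Lemma 2.2. We evaluate $x_i$ and $\mu_i$ along this path. We first show that a net seller has a positive margin.

**LEMMA 3.1.** *Let $p^*$ be interior to the price range, and let $t^*$ be the largest $t$ with $p(t)=p^*$. If $x_i(t^*)>0$, then $\mu_i(t^*)>0$.*

*Proof.* Suppose that $\mu_i(t^*)\le0$. For $t>t^*$ we have $\mu_i\le p(t)-p^*$ on $[t^*,t]$, and so
$$w_i(t)-w_i(t^*)\le(p(t)-p^*)\big[(t-t^*)\max_T f-x_i(t^*)\min_T f\big].$$
This is negative for $t$ near $t^*$, so $w_i(t^*)>0$.

Let $[t',t^*]$ be the longest interval ending at $t^*$ on which $r_i$ is constant. There $\mu_i\le0<x_i$, so $\dot w_i\le0$ and $w_i(t')>0$. By Lemma 2.2, $t'=t_-$ and $r_i(t')=0$. This contradicts $x_i>0$. ∎

**THEOREM 3.2.** *In any equilibrium, under any sharing rule, every step in the interior of the price range lies in $[\min_i m_i,\ \max_i m_i]$.*

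*Proof.* By reflection it is enough to exclude a step at an interior price $p^*>\max_j m_j$. Let $[t_1,t_2]$ be the set on which $p(t)=p^*$. Every generator has $\mu_j(t_2)>0$. This follows from Lemma 3.1 if $x_j(t_2)>0$, and from $p^*>m_j$ otherwise. Hence $R_j(\cdot,p^*)$ is strictly increasing up to $S_j(p^*)$.

Suppose that two generators have steps at $p^*$. For $t$ just above $t_1$, each has ideal dispatch $S_j(p^*-)+t-t_1$. No sharing rule can give this to both, which contradicts Lemma 2.1. So just one generator, say $i$, has a step. Its path increases strictly on $[t_1,t_2]$, and thus $w_i(t_1)=w_i(t_2)=0$.

For $j\ne i$ we have $\dot w_j=f\mu_j>0$ on $[t_1,t_2]$, so $w_j(t_2)>0$. All the other offers are therefore constant just above $p^*$. Just after $t_2$ this gives $\dot w_i=f(b\mu_i-x_i)\dot p$, and since $w_i\ge0$ we obtain $b\mu_i-x_i\ge0$ at $t_2$.

This expression is strictly decreasing in quantity, so it is positive at $t_1$. Near $t_1$, (2.1) gives $\dot w_i\ge f(b\mu_i-x_i)\dot p$. Hence $w_i<0$ just before $t_1$, a contradiction. ∎

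In particular, without contracts there are no steps inside the price range above the largest of the marginal costs $C_i'(0)$.

## 4. Construction of equilibria with gaps and steps.

We start from an equilibrium of the familiar kind.

**DEFINITION 4.1.** *A profile $S^0$ of continuous offers, with price range $I$, is a* regular equilibrium *if the following hold.*

(i) *On an open interval containing $I$, each $S_i^0$ is $C^1$ with positive derivative, differs from $Q_i$ at every price, and satisfies the Klemperer–Meyer equation $x_i=\mu_iY_i'$.*

(ii) *For each $t\in T$, the dispatch of generator $i$ is the unique maximizer of $R_i(q,P_i(t-q))$ on $[0,k_i]$.*

Each generator is then either a *seller*, with $x_i,\mu_i>0$, or a *buyer*, with $x_i,\mu_i<0$. If all are sellers, $I$ lies above $\max_i m_i$. If all are buyers, it lies below $\min_i m_i$. These are the prices covered by Theorem 3.2.

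For the rest of this section **we fix a regular equilibrium with at least one seller and at least one buyer**. The letters $c$ and $K$ denote positive constants that may change from line to line.

**4.1. Trajectories.** For $(p,q)\in\mathbb R^{1+n}$ near the graph of $S^0$, put $a_i=x_i/\mu_i$ and define $s_1,\dots,s_n$ by the nonsingular linear system
$$b+\sum_{j\ne i}s_j=a_i,\qquad i\in N.$$
On the graph, $s_i$ is the slope of $S_i^0$. Choose a compact interval $I'$ with $I$ in its interior, and a compact tube $U$ about the graph over $I'$, such that on $U$ we have $0<q_i<k_i$ and $s_i>0$, and $x_i,\mu_i$ keep their strict signs.

For $A\subseteq N$ define
$$\pi_A=\frac{|A|-1}{\sum_{j\in A}a_j-b},\qquad e_i^A=1-a_i\pi_A,$$
and consider the system
$$\dot p=\pi_A,\qquad \dot q_i=e_i^A\quad(i\in A),\qquad \dot q_i=0\quad(i\notin A). \tag{4.1}$$
We call the members of $A$ *active* and the others *idle*. The system preserves the clearing condition $t=\sum_iq_i-D(p)$. For an active generator $\dot z_i=a_i\dot p$, so the right-hand side of (2.3) vanishes. For an idle generator (2.3) reads
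$$\dot w_i=f\mu_ie_i^A. \tag{4.2}$$

Let $\sigma=b+\sum_js_j$. The denominator of $\pi_A$ equals $(|A|-1)\sigma+\sum_{j\notin A}s_j$. Thus $0\le\pi_A\le1/\sigma$ for nonempty $A$, while $\pi_\emptyset=1/b$. It follows that on $U$, for every $i$,
$$e_i^A\ge s_i/\sigma\ge c\quad(A\ne\emptyset),\qquad e_i^\emptyset=-\sum_{j\ne i}s_j/b\le-c. \tag{4.3}$$
So $p$ and all the $q_i$ are nondecreasing. The choice $A=N$ gives the Klemperer–Meyer equations, and $A=\emptyset$ gives a gap. A step occurs exactly when $|A|=1$.

A *trajectory* is a continuous curve $(p(t),q(t))$ in $U$ which crosses the whole of $I'$, satisfies the clearing condition, and consists of finitely many pieces, each solving (4.1) for some $A$. It defines offers on $I'$. Beyond each end of $I'$ we continue $S_i$ continuously as $S_i^0$ plus a constant, truncated to $[0,k_i]$.

An *idle interval* of generator $i$ is a maximal interval on which it is idle. The interval is *balanced* if (4.2) has a nonnegative solution on it that vanishes at both ends.

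**4.2. A sufficient condition for optimality.** The functional $V_i$ need not be concave. Nevertheless, balance gives global optimality when the idle intervals are short.

**LEMMA 4.2.** *Let $I_1$ be a compact interval in the interior of $I$. There is a $\delta>0$ with the following property. Suppose that a trajectory satisfies $|q-S^0(p)|\le\delta$, and that every idle interval is balanced, has length at most $\delta$, and has its prices in $I_1$. Then each $q_i$, restricted to $T$, maximizes $V_i$ against the offers defined by the trajectory.*

*Proof.* Fix $i$, drop the subscript, and write $r=q_i$. Along the trajectory,
$$t=\sum_jS_j^0(p)-D(p)+O(\delta),\qquad z=Y^0(p)+O(\delta).$$
So for small $\delta$ the trajectory is defined on a fixed neighborhood of $T$, the idle intervals lie in $T$ at a fixed distance from its ends, and
$$|t-\tau|\le K\big(|z(t)-z(\tau)|+\delta\big). \tag{4.4}$$

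As $\delta\to0$, $P$ tends locally uniformly to the function $P^0$ belonging to $S^0$, and so $V\to V^0$ uniformly on $\Lambda$. By Definition 4.1(ii), $V^0$ has a unique maximizer, and $r$ tends to it. By compactness, given $\rho>0$, every maximizer $\tilde r$ of $V$ is within $\rho$ of $r$ once $\delta$ is small enough.

We show that for small $\rho$ and $\delta$ the first integral in (2.2) is nonpositive. The argument covers both sellers and buyers, so reflection shows that the second is nonnegative. This will prove the lemma.

Fix a level $q$ that is not one of the finitely many values taken by $r$ on idle intervals. If the section $\{t:(q,t)\in\Omega^+\}$ is nonempty, it is an interval whose upper end $\theta$ satisfies $r(\theta)=q$ or $\theta=t_+$. On this section $t-q$ is within $\rho$ of $z(t)$. By (4.4) we can substitute $t-q=z(\tau)$. The integral of $Z$ over the section becomes $\int_{\tau'}^{\tau''}\zeta\,d\tau$, where
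$$\zeta(\tau)=f(q+z(\tau))\big[\mu(q,p(\tau))\dot z(\tau)-x(q)\dot p(\tau)\big].$$
On $[\tau',\tau'']$ we have $q+z(\tau)\in T$ and $r(\tau)\le q$.

If $r(\theta)=q$ we take $\tau''=\theta$. Otherwise (4.4) puts $\tau''$ close to $t_+$. In neither case is $\tau''$ in an idle interval. Hence $[\tau',\tau'']$ meets each idle interval, if at all, in a final portion $[\tau_0,\tau_1]$, on which $w\ge0$ and $w(\tau_1)=0$.

Where the generator is active, the bracket in $\zeta$ is $(\mu(q,p)a-x(q))\dot p$, with $a>0$ evaluated on the trajectory. The factor multiplying $\dot p$ decreases in $q$ and vanishes at $q=r(\tau)$. So $\zeta\le0$ there.

On $[\tau_0,\tau_1]$ the difference $d=q-r$ is a positive constant and $\dot z=1$. Put $\lambda(\tau)=f(\tau+d)/f(\tau)$. Then $\lambda\ge c$ and $|\dot\lambda|\le Kd$, and convexity of the cost gives
$$\zeta\le\lambda\dot w-d\,f(\tau+d)\,\dot p.$$
Writing $\Delta p=p(\tau_1)-p(\tau_0)$ and integrating by parts, we obtain
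$$\int_{\tau_0}^{\tau_1}\zeta\,d\tau\le-c\,w(\tau_0)-c\,d\,\Delta p+Kd\,\delta\max_{[\tau_0,\tau_1]}w. \tag{4.5}$$
For a seller $\dot w\ge-K\dot p$, and integrating back from $\tau_1$ gives $\max w\le K\Delta p$. For a buyer $\dot w\le K\dot p$, which gives $\max w\le w(\tau_0)+K\Delta p$. In both cases (4.5) is nonpositive for small $\delta$. ∎

**4.3. Inserting a gap.** Let $M\subseteq N$ contain a seller and a buyer. An *$M$-arc* is a solution of (4.1) with $A=M$. Since $\pi_M>0$, it can be written as $q=S(p)$. Let $U_0$ be a compact subset of the interior of $U$ on which $\sum_i q_i-D(p)$ is interior to $T$.

**LEMMA 4.3.** *There is a $\kappa\ge0$, with $\kappa=0$ if $|M|=2$, such that the following holds for all sufficiently small $h>0$. Let $S$ be an $M$-arc with $(\alpha,S(\alpha))\in U_0$, and let $\beta=\alpha+h$. Then there is a piece of trajectory that starts on this arc, uses only sets $A\subseteq M$, and has these properties.*

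(a) *Its duration is at most $Kh$, and its prices lie in $[\alpha-\kappa h,\beta+\kappa h]$. The set $A$ is empty exactly while the price runs from $\alpha$ to $\beta$.*

(b) *Each member of $M$ has one idle interval, which is balanced.*

(c) *If $M$ has just one buyer, it has a step at $\alpha$. If $M$ has just one seller, it has a step at $\beta$. These steps have sizes between $ch$ and $Kh$, and there are no others.*

(d) *The final point $(p,q)$ satisfies $|q-S(p)|\le Kh^2$.*

*Proof.* Generators outside $M$ keep their quantities throughout, so we ignore them. We build the piece outward from the gap. Choose $\bar q$ near $S(\alpha)$, and let the price run from $\alpha$ to $\beta$ with $q=\bar q$ and $A=\emptyset$. Solve (4.2) with $w_i=0$ at the start of the gap for buyers, and with $w_i=0$ at its end for sellers. By (4.3), each $w_i$ is nonnegative on the gap and lies between $ch$ and $Kh$ at the opposite end.

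Continue forward from the end of the gap with the sellers active. Now $A\ne\emptyset$, so each idle buyer's $w_i$ decreases at a rate between $c$ and $K$. Make each buyer active when its $w_i$ reaches zero, and stop when $A=M$. In the same way, continue backward from the start of the gap with the buyers active, making each seller active when its $w_i$ reaches zero. This gives (a), (b), and (c). If $|M|=2$, the two continuations are steps, so we can take $\kappa=0$.

Let $\Phi(\bar q)$ be the value at $\alpha$ of the $M$-arc through the initial point of this piece. Then $|\Phi(\bar q)-\bar q|\le Kh$. The map $\Phi$ is continuous. Indeed, if $\bar q^{\,l}\to\bar q$, any limit of the corresponding curves and switching times obeys the rules above, because the $w_i$ reach zero at rates bounded away from zero, and these rules determine the curve uniquely. By Brouwer's theorem,
$$\bar q\mapsto S(\alpha)+\bar q-\Phi(\bar q)$$
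has a fixed point in the ball of radius $Kh$ about $S(\alpha)$. For this $\bar q$ the piece starts on the given arc.

It remains to prove (d). By (b), the integral of $f\mu_i(\dot z_i-a_i\dot p)$ over the piece is zero for every $i\in M$. The coefficients vary by $O(h)$ and the duration is $O(h)$. So the increments over the piece satisfy
$$\sum_{j\in M\setminus\{i\}}\Delta q_j=(a_i-b)\Delta p+O(h^2),\qquad i\in M,$$
with $a_i$ and $b$ evaluated at the initial point. The increments of the arc over the same prices satisfy the same equations. The matrix of this system is nonsingular, which gives (d). ∎

**4.4. The equilibria.** Fix a compact interval $I_0$ in the interior of $I$.

**THEOREM 4.4 (prescribed gaps).** *Let $S^0$ be a regular equilibrium with a seller and a buyer. There are $h_0,K>0$ and $\kappa\ge0$, with $\kappa=0$ if $n=2$, for which the following holds. Take finitely many intervals $(\alpha_l,\beta_l)\subset I_0$ of lengths $h_l\le h\le h_0$, such that the intervals $(\alpha_l-\kappa h_l,\beta_l+\kappa h_l)$ are disjoint. Then there is a profile $S$ with $\sup|S-S^0|\le Kh$ and the following properties.*

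(a) *The $(\alpha_l,\beta_l)$ are exactly the maximal open intervals in the price range on which every offer is constant.*

(b) *If there is just one buyer, it has a step at every $\alpha_l$. If there is just one seller, it has a step at every $\beta_l$. There are no other steps.*

(c) *$S$ is an equilibrium under every sharing rule, unless $n=2$ and two of the intervals share an end point. In that case it is an equilibrium under the rule that dispatches the seller first.*

*Proof.* Start on the $N$-arc $S^0$ and treat the intervals from left to right. At each one apply Lemma 4.3 with $M=N$, and continue along the $N$-arc through the final point of the inserted piece. The disjointness condition ensures that the pieces do not overlap.

By Lemma 4.3(d) and Gronwall's inequality, every arc used is within $K\sum_lh_l^2\le Kh|I_0|$ of $S^0$. Thus for small $h_0$ the arcs stay in a thin tube about $S^0$, and the construction can be completed. The resulting trajectory is within $Kh$ of $S^0$ and satisfies (a) and (b).

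For small $h_0$, Lemma 4.2 shows that each $q_i$ maximizes $V_i$. If there are no ties, $q(t)$ is the only feasible dispatch. A tie can occur only when $n=2$ and $\beta_l=\alpha_{l+1}$, and then the trajectory runs through the seller's step first. Now (c) follows from Lemma 2.1. ∎

The number of gaps and their end points are free parameters, so the family is infinite-dimensional. These equilibria are not ex post optimal, since $x_i\ne b\mu_i$ in a gap. When $n\le3$, some generator is alone on its side, and every gap comes with a step. For larger $n$ we can isolate a generator by letting the others on its side be idle.

**THEOREM 4.5 (steps with any number of generators).** *Let $S^0$ be a regular equilibrium with a seller and a buyer, and let $p^*$ be interior to $I$. Suppose that one seller has a strictly larger slope $dS_i^0/dp$ at $p^*$ than every other seller. Then for every $\eta>0$ there is a profile, uniformly within $\eta$ of $S^0$, which is an equilibrium under every sharing rule and in which this seller has a step within $\eta$ of $p^*$. The same holds with buyers in place of sellers.*

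*Proof.* Call this seller 1, and let $B$ be the set of buyers. By Theorem 4.4 we may assume that there are other sellers. Build outward from the gap $(p^*,p^*+h)$, with $\bar q=S^0(p^*)$ and $M=N$, as in the proof of Lemma 4.3. Going backward with $A=B$, seller $i$ would reach $w_i=0$ after a time
$$\frac{(a_i-b)h}{1-a_i\pi_B}+O(h^2).$$
The leading term is strictly increasing in $a_i=\sigma-s_i$. So for small $h$, seller 1 becomes active strictly first. The curve then follows a nondegenerate stretch of an $M'$-arc, where $M'=B\cup\{1\}$, on which the other sellers have $w_j>0$.

By the reflection of Lemma 4.3, there is a piece for $M'$ that *ends* at an interior point of this stretch. Take its gap so short that the other sellers' $w_j$, continued backward by (4.2), stay positive throughout it. Continue backward from its initial point with $A=M'$, making the remaining sellers active as their $w_j$ reach zero. Extend both ends by $N$-arcs.

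Generator 1 is the only seller in $M'$, so it has a step at the top of the short gap. The only other possible steps belong to a lone buyer and lie at the bottoms of the two gaps. Hence there are no ties. All idle intervals are balanced and have length $O(h)$, and the trajectory is within $O(h)$ of $S^0$. Lemmas 4.2 and 2.1 give the result for sellers, and reflection gives it for buyers. ∎

In a duopoly the gaps need no separation, and we can allow infinitely many.

**THEOREM 4.6 (duopoly).** *Let $S^0$ be a regular equilibrium with $n=2$, seller 1, and buyer 2. Let $G\subset I_0$ be any open set whose components $(\alpha_l,\beta_l)$ have lengths $h_l\le h\le h_0$. Let $\mathrm{Leb}_{G^c}$ be Lebesgue measure restricted to the complement of $G$, and put*
$$\nu_1=\mathrm{Leb}_{G^c}+\sum_lh_l\delta_{\beta_l},\qquad \nu_2=\mathrm{Leb}_{G^c}+\sum_lh_l\delta_{\alpha_l}.$$
*Under the rule that dispatches the seller first, there is an equilibrium $S$ with $\sup|S-S^0|\le Kh$ such that, on a neighborhood of its price range,*
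$$c\,\nu_i\le dS_i\le K\nu_i,\qquad i=1,2. \tag{4.6}$$
*If no two components share an end point, $S$ is an equilibrium under every sharing rule.*

*Proof.* For finitely many components this follows from Theorem 4.4 and Lemma 4.3(c), with constants that do not depend on $G$.

In general, apply this case to the first $L$ components and let $L\to\infty$. Along a subsequence, the offers converge to offers $S_i$ at the continuity points of $S_i$, and the dispatch paths converge uniformly to paths $q_i$. The measures $\nu_i$ for the finite cases converge in total variation, so (4.6) holds in the limit. The functions $P_i$ converge locally uniformly. Hence $q(t)$ is a feasible dispatch for $S$, and each $q_i$ maximizes $V_i$.

Since $\mu_1>0>\mu_2$ on $U$, dispatching the seller first gives each generator at least the profit that $q(t)$ does. So $S$ is an equilibrium by Lemma 2.1. If no components share an end point, (4.6) shows that there are no ties. ∎

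Two choices of $G$ deserve mention. If $I_0\setminus G$ is finite, both offers are ordinary step functions on $I_0$, and they tie at each interior point of this set. A single priority rule is then the ideal rule $\mathcal L^*$ of [6] for both generators at once. If $I_0\setminus G$ is a Cantor set of measure zero, both offers increase on $I_0$ only by steps, and yet they never tie. This is an exact equilibrium under proportional sharing, or any other rule.

## 5. Markets in which steps cannot be avoided.

The equilibria of section 4 coexist with a smooth one. We now consider shocks that carry the price across the whole interval $[m_1,m_2]$, and show that a continuous equilibrium may then be impossible.

**THEOREM 5.1.** *Let $n=2$, let $b$ be constant, and let $\Delta=m_2-m_1>0$. Put $\omega=\max_i\,(C_i'(k_i)-C_i'(0))$. Suppose that*
$$k_1-Q_1\ge b\Delta,\qquad Q_2\ge b\Delta,\qquad 4\omega(k_1+k_2+2b\Delta)<b\Delta^2,$$
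*and that $D(m_1)+t_-<0$ and $D(m_2)+t_+>k_1+k_2$. Then every equilibrium, under any sharing rule, has a step at some price in $(m_1,m_2)$.*

*Proof.* Choose the origin of prices and the units so that $m_1=0$, $m_2=1$, and $b=1$. The conditions on $t_\pm$ put $[0,1]$ in the interior of the price range. Suppose that an equilibrium has no step in $(0,1)$. Along the ideal paths write
$$x=x_1,\qquad y=-x_2,\qquad u=\mu_1,\qquad v=-\mu_2.$$
Then $|u-p|\le\omega$ and $|v-(1-p)|\le\omega$.

Let $t_0$ be the last shock with price 0 and $t_1$ the first with price 1. On $(t_0,t_1)$ the price is strictly increasing, and
$$\dot w_1=f\,[u(\dot p-\dot y)-x\dot p],\qquad \dot w_2=f\,[y\dot p-v(\dot p+\dot x)]. \tag{5.1}$$
Define $W=(1-p)x-py$. Lemma 3.1 and its reflection give $x(t_0)\le0$ and $y(t_1)\le0$. Hence
$$W(t_0)\le0\le W(t_1). \tag{5.2}$$
We will show that $W(t_1)<W(t_0)$.

First we claim that $x\ge u$ on $(t_0,t_1)$. Suppose that $x<u$ at some $t$. Then $u>0$, because $x\le0$ would imply $u\ge p>0$. By (2.1), $w_1$ is strictly increasing near $t$, so $w_1(t)>0$. As long as $w_1$ stays positive, $x$ is constant and $u$ is nondecreasing, so $\dot w_1\ge f(u-x)\dot p\ge0$. Thus $w_1>0$ on $[t,t_+]$, and Lemma 2.2 gives $r_1(t)=k_1$. But then $x\ge1>p\ge u$ at $t$, a contradiction. So $x\ge u$, which also forces $x>0$. By reflection, $y\ge v$ and $y>0$.

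Now put
$$E=v\dot x-u\dot y-(x+y)\dot p=\frac{\dot w_1-\dot w_2}{f}-(u+v)\dot p.$$
We bound $E$ almost everywhere on $(t_0,t_1)$ by considering three cases.

Where $w_1=w_2=0$, both derivatives vanish almost everywhere, so $E\le-(1-2\omega)\dot p$.

Where $w_1>0$, $x$ is locally constant and $\dot w_2=f(y-v)\dot p$. If $y>v$, then $w_2$ is locally strictly increasing, hence positive, and $\dot y=0$. At almost every point where $y=v$, we have $\dot y=\dot v\ge-\dot p$. So in either event $0\le-\dot y\le\dot p$. Since $u\le x$ and $x>0$, this gives $E\le-y\dot p\le-(1-p-\omega)\dot p$.

Where $w_2>0$, the reflected argument gives $E\le-(p-\omega)\dot p$.

In all cases $E\le(2\omega-\min(p,1-p))\dot p$. Also $\dot W\le E+\omega(\dot x-\dot y)$. Integrating,
$$W(t_1)-W(t_0)\le2\omega-\tfrac14+\omega(k_1+k_2)<0,$$
which contradicts (5.2). ∎

The theorem does not assert that an equilibrium exists. Example 6.2 gives a market of this kind with an equilibrium under every sharing rule.

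## 6. Two examples.

*Example 6.1.* Take two generators with $C_i(q)=q^2/4$ and $k_i=13$, which differ only in their contracts: $Q_1=0$ and $Q_2=8$. Let $D(p)=-p$ and $T=[8,13]$, with any density allowed in section 2. Consider the offers $S_1^0=p$ and $S_2^0=p+4$, truncated to $[0,13]$. Their price range is $[4/3,3]$, and they satisfy Definition 4.1(i) with $a_1=a_2=2$.

Against the untruncated offer of its rival, each generator's profit is strictly concave in its dispatch $q$. Truncation matters only when $q>t\ge Q_i$, and there it lowers the price and hence the profit. So Definition 4.1(ii) holds as well, and all the results of section 4 apply.

When $f$ is uniform the construction is explicit. Suppose that the trajectory reaches price $\alpha$ with quantities $(q_1,q_2)$, and that the next gap has length $h$ and midpoint $\bar p$. The balance conditions give the buyer's step at $\alpha$ and the seller's step at $\beta=\alpha+h$ as
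$$\Delta q_2=\frac{h\,(3q_1/2-\bar p)}{\alpha-q_1/2},\qquad \Delta q_1=\frac{h\,\big(8+\bar p-3(q_2+\Delta q_2)/2\big)}{(q_2+\Delta q_2)/2-\beta}.$$
This is a finite difference scheme for the Klemperer–Meyer equations. By Theorem 4.4, on any sufficiently fine mesh in $I_0$ it produces an exact equilibrium when the seller is dispatched first.

*Example 6.2.* Let $C_1=0$, $C_2(q)=q$, $k_1=k_2=3$, $Q_1=0$, and $Q_2=3$. Let $D(p)=3-p$, with $t$ uniform on $[-5,6]$. By Theorem 5.1, every equilibrium has a step in $(0,1)$.

The market is unchanged if we interchange the generators and replace $(q,p,t)$ by $(3-q,1-p,1-t)$. So we take $S_2(p)=3-S_1(1-p)$ at points of continuity, and we need only check generator 1. Let $(x_\gamma,y_\gamma)$ solve
$$x'=\frac{y}{1-p}-1,\qquad y'=1-\frac xp,\qquad x(\tfrac12)=y(\tfrac12)=\gamma.$$
Then $y_\gamma(p)=x_\gamma(1-p)$. For small $\eta>0$ and $\gamma$ near 2, put $\alpha=\frac12-\eta$, $\beta=\frac12+\eta$, and $\bar x=x_\gamma(\beta)$. Define
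$$S_1(p)=\begin{cases}x_\gamma(p)&\text{for }\alpha\le p\le\beta,\\ \bar x&\text{for }\beta\le p\le\bar x,\\ \min(3,\max(0,p))&\text{otherwise.}\end{cases}$$
This is nondecreasing, since $x_\gamma'$ is close to 3 on $[\alpha,\beta]$. The seller has a step at $\alpha$ and the buyer has one at $\beta$, each of size close to $3/2$. There are no ties.

Extend the seller's dispatch $r$ to all real shocks. Solve (2.3), with $f$ held at its constant value, taking $w=0$ at price 0. Then $w\ge0$ at negative prices, and $w$ stays at zero from price 0 until the buyer's step. Across that step $w/f$ rises by $\beta(y_\gamma(\beta)-\alpha)$. It then changes with price at rate $2p-\bar x$ on $(\beta,1)$ and at rate $p-\bar x$ on $(1,\bar x)$. So it returns to zero at price $\bar x$ exactly when
$$2\beta\big(y_\gamma(\beta)-\alpha\big)+1-\beta^2=(\bar x-\beta)^2. \tag{6.1}$$

For $\eta=0$ this reads $(\gamma-\frac12)+\frac34=(\gamma-\frac12)^2$, which has the simple root $\gamma=2$. Hence (6.1) has a root near 2 for every small $\eta$, and we choose this root. After the buyer's step and up to price 1, $w/f$ is close to its values for $\eta=0$, which are at least $\frac12$. On $[1,\bar x]$ it equals $(\bar x-p)^2/2$. It vanishes on $[\bar x,3]$ and increases afterward. Thus $w\ge0$ everywhere, and $w=0$ wherever $r\notin\{0,\bar x,3\}$.

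Now take any path $\tilde r$ and use the sections of $\Omega^\pm$ as in Lemma 4.2. Here $\zeta=\dot w-f\,(q-r)\dot p$ exactly. Since $r(t_-)=0$ and $r(t_+)=3$, almost every section of $\Omega^+$ ends at a point with $r=q$ and $w=0$, and almost every section of $\Omega^-$ begins at such a point. The integrals over these sections are therefore nonpositive and nonnegative, respectively. By (2.2) and Lemma 2.1, the profile is an equilibrium under every sharing rule.

The seller here undercuts the price $\frac12$ and the buyer overcuts it, much as in the $\varepsilon$-optimal offers of [6]. The short smooth section between the steps removes the incentive to move closer. Blume [7] uses randomization in a similar way to avoid a tie in Bertrand competition.

## 7. Discussion.

A predictable step is not in itself evidence of nonstrategic behavior. In this model it requires some generator whose marginal cost at its contract quantity is at least the price of the step, and some generator for which it is at most that price. Near a regular equilibrium with both sellers and buyers, the first order conditions leave the positions of short, suitably separated gaps entirely free. Restricting attention to ex post optimal offers therefore discards an infinite-dimensional set of exact equilibria. In the markets of Theorem 5.1, restricting attention to continuous offers discards all the pure equilibria.

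Some questions remain open. The construction of section 4 needs a price range that contains none of the $m_i$, since the Klemperer–Meyer equations are singular at these prices. When each side has two or more generators with the same largest slope, we obtain gaps but have not shown that steps are possible. Finally, the sizes of the steps depend on the distribution of demand, so these equilibria ask the generators to agree on that distribution as well as on the gaps. It would be useful to know whether repeated adjustment of quantities at fixed price points can bring about this coordination.
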